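# An Iterated-Logarithm Hierarchy for Offline Reinforcement Learning with Dynamic Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic-OCE reinforcement learning (RL) applies an optimized certainty equivalent (OCE) at each step of an episode. Wang et al. (2026) state that, under single-policy concentrability, polynomially many offline trajectories suffice for every Lipschitz utility. We determine the dependence on the horizon $H$ for every non-neutral utility whose slopes are bounded away from zero and infinity, which includes mixtures of the mean and CVaR. The answer changes with every additional state. Two states need polynomially many trajectories, and three states need a stretched exponential. For each fixed number $S\ge4$ of states, the minimax sample complexity is
$$\exp\Big(\frac{H}{\log H\,(\log^{(S-3)}H)^{\Theta(1)}}\Big),$$
where $\log^{(j)}$ is the $j$-fold logarithm. From about $2\log^*H$ states on, it is $\exp(\Theta(H\min\{1,S/\log H\}))$. Hence the polynomial guarantee fails with three states, yet the cost is subexponential whenever $S=o(\log H)$. The upper bounds follow from a new comparison theorem for time-inhomogeneous Markov chains.

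## 1 Introduction

A recursive risk measure evaluates a policy by shifting each transition toward its unfavorable outcomes (Ruszczyński, 2010). An offline dataset is drawn from the unshifted transitions. The difficulty of offline learning therefore depends on how rare a state can be in the data while still mattering to the objective.

Wang et al. (2026) formulate this problem for the OCE family of Ben-Tal and Teboulle (2007). For an $L_u$-Lipschitz utility, $K$ trajectories and concentrability $C^*$, they state a suboptimality bound $\widetilde O(H^2L_u\sqrt{C^*S/K})$. They also give a lower bound that is polynomial in $H$ for such utilities. In contrast, the online analysis of Xu et al. (2023) pays for the shift at every step and is exponential in $H$. Exponential lower bounds are known for CVaR and entropic risk, which can discard a favorable outcome entirely at bounded cost.

Many risk measures cannot do this. An example is the mean–CVaR mixture, a standard choice in multistage stochastic programming (Shapiro, 2011). It changes each transition probability by a bounded factor in either direction. This leads to the following question:

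*How many trajectories does offline dynamic-OCE RL need when no outcome can be discarded?*

There are two challenges. First, a hard instance must accumulate many weak shifts in a single state, although a few states cannot count them. Second, an upper bound must exploit this lack of memory. It cannot bound the likelihood ratio of whole trajectories, which can be exponential even with two states.

**Our Contributions.** Let $K^*$ denote the minimax number of trajectories.

- We prove upper bounds on $K^*$ that are subexponential in $H$ whenever $S=o(\log H)$. One simple algorithm attains all of them.
- We construct hard instances with two actions and $C^*\le2$. Together the bounds give the table below.
- We show that the dynamic-OCE upper bound of Wang et al. (2026) cannot hold as stated, and we identify the step that fails.

| Number of states | $\log K^*$ |
|---|---|
| $S=2$ | $O(\log H)$ |
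| $S=3$ | between $H^{c}$ and $H^{1-c}$ |
| fixed $S\ge4$ | $H\big/\big(\log H\,(\log^{(S-3)}H)^{\Theta(1)}\big)$ |
| $2\log^*H+C\le S\le\log H$ | $\Theta(SH/\log H)$ |
| $\log H\le S\le2^H$ | $\Theta(H)$ |

### 1.1 Related Works

Exponential lower bounds were proved for entropic risk by Fei et al. (2020) and for iterated CVaR by Du et al. (2022). Bahrami et al. (2026) treat offline discounted entropic risk, and Mortensen and Talebi (2026) study general OCEs with a generative model. The change of measure used here is due to Xu et al. (2023). He et al. (2025) express the cost of online robust RL through a ratio of worst-case to nominal visitation probabilities. We bound that ratio, on the states that matter, in terms of $S$ and $H$.

Our problem is also related to hypothesis testing with finite memory. A time-invariant automaton has error bounded away from zero (Hellman and Cover, 1970). A time-varying one can drive the error to zero by looking for long runs (Cover, 1969), and three states suffice (Koplowitz, 1975). Our instances combine such tests with AND/OR amplification, which goes back to Moore and Shannon (1956). Brody and Verbin (2010) and Steinberger (2013) study bounded-width programs for a vanishing bias and constant error, whereas we need a constant bias and very small error. Our area potential is related to the one Y. Wang (2024) uses for deterministic approximate counting. To our knowledge, the rate $SH/\log H$ and the hierarchy are new for finite-memory testing as well.

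## 2 Problem Setup

Logarithms are natural, and $\log^*n$ is the least $j$ with $\log^{(j)}n\le1$. The positive constants $c,C$ may change from line to line.

### 2.1 Offline Reinforcement Learning

We use the tabular model of Wang et al. (2026). It has $S$ states, $A$ actions, horizon $H$, step-dependent kernels $\mathbb P_h$, deterministic rewards $r_h(s,a)\in[0,1]$, and a fixed initial state $s_1$.

The learner receives $K$ independent trajectories of a behavior policy $\mu$. Write $d_h^\pi$ for the state-action occupancy of a policy $\pi$. An instance has concentrability at most $C^*$ if $d_h^{\pi^*}\le C^*d_h^\mu$ for all $h$ and some deterministic optimal policy $\pi^*$.

### 2.2 Optimized Certainty Equivalent

Let $u:\mathbb R\to\mathbb R$ be concave and nondecreasing, with $u(0)=0$ and $1\in\partial u(0)$. Define
$$\mathrm{OCE}(X)=\sup_b\{b+\mathbb E\,u(X-b)\}.$$
This functional is monotone and commutes with adding constants. If $X\in[0,H]$, the supremum is attained in $[0,H]$.

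**Assumption 1.** The limiting slopes satisfy $0<u'(+\infty)<1<u'(-\infty)<\infty$.

The two middle inequalities only exclude the case in which the OCE is the mean. We fix $\Gamma\ge2$ such that all slopes lie in $[1/\Gamma,\Gamma]$. For $\gamma,\alpha\in(0,1)$, the mixture $(1-\gamma)\mathbb E+\gamma\,\mathrm{CVaR}_\alpha$ satisfies the assumption, with $u(t)=(1-\gamma)t-\frac\gamma\alpha(-t)_+$.

### 2.3 Dynamic-OCE RL

A Markov policy has values $V^\pi_{H+1}=0$ and
$$Q_h^\pi(s,a)=r_h(s,a)+\mathrm{OCE}_{\mathbb P_h(\cdot|s,a)}(V_{h+1}^\pi),\qquad V_h^\pi(s)=\sum_a\pi_h(a|s)Q_h^\pi(s,a).$$
Its suboptimality is $V_1^*(s_1)-V_1^\pi(s_1)$. Let $K^*(S,H,\varepsilon)$ be the least $K$ for which some algorithm has suboptimality at most $\varepsilon$, with probability at least $2/3$, on every instance with $S$ states, two actions and $C^*\le2$.

## 3 Risk-Sensitive Offline RL with Few States

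**Algorithm.** We use value iteration with a pessimistic count threshold, in the spirit of Kidambi et al. (2020). For $0<\varepsilon\le H$, set
$$\xi=\frac{\varepsilon}{4\Gamma H^2},\qquad N_0=\big\lceil2\xi^{-2}(S+\log(6SAH))\big\rceil .$$
Call $(h,s,a)$ *known* if it occurs at least $N_0$ times. For such a triple, estimate $\widehat{\mathbb P}_h(\cdot|s,a)$ from the first $N_0$ occurrences. Starting from $\widehat V_{H+1}=0$, compute
$$\widehat Q_h(s,a)=\mathbb I\{(h,s,a)\text{ known}\}\Big(r_h(s,a)+\mathrm{OCE}_{\widehat{\mathbb P}_h(\cdot|s,a)}(\widehat V_{h+1})\Big),\qquad \widehat V_h=\max_a\widehat Q_h(\cdot,a).$$
Return the greedy policy $\widehat\pi$.

**Theoretical Result.** The sample size is controlled by the following quantity.

**Definition 2.** A *$\Gamma$-pair* of width $w$ and length $n$ consists of two Markov chains $\mathbb P,\mathbb Q$ on $w$ states, at times $0,\dots,n$. They have the same fixed initial state, and their kernels satisfy $\Gamma^{-1}\mathbb P_t\le\mathbb Q_t\le\Gamma\mathbb P_t$ entrywise. Let $B_w(n,\delta)$ be the supremum of $-\log\mathbb P(s_n=s)$ over all such pairs and all states $s$ with $\mathbb Q(s_n=s)\ge\delta$.

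The definition of a pair is symmetric in $\mathbb P$ and $\mathbb Q$. Inserting identity steps shows that $B_w$ is nondecreasing in $n$.

**Theorem 3.** Under Assumption 1, the policy $\widehat\pi$ is $\varepsilon$-optimal with probability at least $2/3$ whenever
$$K\ge2C^*N_0\exp\Big(B_S\big(H,\tfrac{\varepsilon}{2SH^2}\big)\Big).$$

The next theorem is our main technical result.

**Theorem 4.** Let $n,w\ge2$, $0<\delta\le1$ and $\ell=\log(4/\delta)$.

(a) $B_w(n,\delta)\le C\min\{n+\ell,\ wn/\log n+n^{3/4}\ell\}$.

(b) $B_2(n,\delta)\le C\ell$.

(c) $B_3(n,\delta)\le Cn^{1-c}\ell$.

(d) For $w\ge4$ and $n\ge C$,
$$B_w(n,\delta)\le\frac{Cn}{\log n\,(\log^{(w-3)}n)^{c}}+Cn^{3/4}\ell .$$

The constants depend only on $\Gamma$ in (a)–(c), and on $\Gamma$ and $w$ in (d).

## 4 Information-Theoretic Lower Bounds

**Theorem 5.** Suppose that $u'(+\infty)<1<u'(-\infty)$. For $H\ge C$ and $\varepsilon\le H/5$,
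$$\log K^*(S,H,\varepsilon)\ \ge\ \begin{cases}H^{c},&S=3,\\[1mm] \dfrac{H}{\log H\,(\log^{(S-3)}H)^{C}},&S\ge4,\\[3mm] cH\min\{1,S/\log H\},&S\ge2\log^*H+C.\end{cases}$$
The constants depend on $u$, and in the second case also on $S$.

Combining Theorems 3–5 gives the characterization.

**Corollary 6.** Under Assumption 1, the table in Section 1 holds for all large $H$, uniformly over $1/H\le\varepsilon\le H/5$.

We compare these bounds with earlier results.

- **The bound of Wang et al. (2026).** Under Assumption 1, $L_u\le\Gamma$, so their bound would make $K^*$ polynomial. Theorem 5 rules this out for $S\ge3$. Their proof uses $\mathrm{OCE}(V)-\mathrm{OCE}(\widehat V)\le\mathbb E[V-\widehat V]$ for $\widehat V\le V$. For constant $V$ this says $\mathrm{OCE}(\widehat V)\ge\mathbb E\widehat V$, which holds in general only for the mean.
- **Utilities bounded above.** For CVaR, entropic risk and truncated mean–variance, two states already give $\log K^*\ge cH$ (Remark 15). Thus the condition $u'(+\infty)>0$ cannot simply be dropped.
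- **Stein's lemma.** With unlimited memory, $n$ tosses separate two fixed nondegenerate coins with one error at most $1/2$ and the other $e^{-\Theta(n)}$. For a time-varying automaton with $S$ states, Theorem 4 and Lemma 14 replace the exponent $\Theta(n)$ by the entries of our table, with $H=n$.

## 5 Theoretical Analysis

This section outlines the arguments. Complete proofs are in the appendix.

### 5.1 Analysis of the Upper Bounds

**Proof Sketch of Theorem 4.** Give each state the line $\theta\mapsto x+\theta y$, where $x$ is its $\mathbb Q$-probability of missing the target and $y$ is its $\mathbb P$-probability of reaching it. The lower envelope of these lines has at most $w-1$ breakpoints. One backward step can lower the envelope only near a breakpoint, so only $O(w)$ scales of $\theta$ make progress per step.

A target of $\mathbb P$-probability $e^{-L}$ requires progress at about $L$ scales. At a typical scale a gap must shrink by a factor of about $L$, and each step shrinks it by at most a constant factor. This gives $L\log L\lesssim wn$, which is (a).

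For (d), we measure progress by the area that the envelope sweeps in logarithmic coordinates. Where some breakpoint is far away, the evolution is locally that of a system with one state fewer. Where all breakpoints are together, the swept region is thin. This yields a recursion from width $w$ and length $n$ to width $w-1$ and length $\sqrt{\log n}$. Parts (b) and (c) start the recursion.

### 5.2 Analysis of the Lower Bound

**Proof Sketch of Theorem 5.** The first part of the episode runs a test that usually accepts a slightly biased coin and almost never accepts a fair one. The only consequential decision follows acceptance. The data come from the fair coin and do not reveal that decision, but the OCE can shift to the biased coin at small cost. Each extra state permits one more layer of AND/OR amplification, which reduces the inefficiency of the test by one more logarithm.

## 6 Conclusion

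For utilities with slopes bounded away from zero and infinity, the horizon cost of offline dynamic-OCE RL forms a strict hierarchy in the number of states. It becomes exponential exactly when $S$ reaches order $\log H$. We have not determined the powers hidden in $\Theta(1)$, the exponent for three states, or the rate for slowly growing $S$ below $2\log^*H$.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 3

Put $\delta=\varepsilon/(2SH^2)$ and $B=B_S(H,\delta)$. We may draw the successive next states at each triple in advance, independently. Hoeffding's inequality and a union bound over triples and subsets of states show that, with probability at least $5/6$, all known triples have $\|\widehat{\mathbb P}_h-\mathbb P_h\|_1\le\xi$.

If $d_h^{\pi^*}(s,a)\ge e^{-B}$, the count of $(h,s,a)$ has mean at least $2N_0$. There are at most $SH$ such triples. By Chernoff's bound, all are known with probability at least $1-SHe^{-N_0/4}\ge5/6$. We work on the intersection of the two events.

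At a known triple, the true and empirical OCEs of any function with values in $[0,H]$ differ by at most $\Gamma H\xi=\varepsilon/(4H)$. Backward induction therefore gives $V_1^{\widehat\pi}\ge\widehat V_1-\varepsilon/4$.

Next we use the change of measure of Xu et al. (2023). Fix $(h,s)$, take expectations under $\mathbb P_h(\cdot|s,\pi_h^*(s))$, and let $b$ attain $\mathrm{OCE}(\widehat V_{h+1})$. The optimality condition gives $Z(s')\in\partial u(\widehat V_{h+1}(s')-b)$ with $\mathbb EZ=1$. By concavity of $u$,
$$\mathrm{OCE}(V^*_{h+1})-\mathrm{OCE}(\widehat V_{h+1})\le\mathbb E\big[Z(V^*_{h+1}-\widehat V_{h+1})\big].$$
The kernels $\mathbb Q_h=Z\mathbb P_h$ form a $\Gamma$-pair with the chain of $\pi^*$. The errors $e_h=(V_h^*-\widehat V_h)_+$ satisfy
$$e_h(s)\le\frac{\varepsilon}{4H}+H\,\mathbb I\{(h,s,\pi_h^*(s))\text{ unknown}\}+(\mathbb Q_he_{h+1})(s).$$
By Definition 2, a state whose optimal action is unknown has $\mathbb Q$-probability below $\delta$. This holds for every pair, so the dependence of $\mathbb Q$ on the data is harmless. Hence $e_1(s_1)\le\varepsilon/4+SH^2\delta=3\varepsilon/4$. ∎

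### A.2 Lemmas for Theorem 4

**Lemma 7 (Two states).** There are $c_1>0$ and $C_1\ge1$, depending only on $\Gamma$, such that every $\Gamma$-pair of width 2 satisfies $\mathbb P(s_t=j)\ge c_1\mathbb Q(s_t=j)^{C_1}$ for all $t,j$.

*Proof.* Choose $C_1\ge2\Gamma$ with $(1-\frac1{2\Gamma})^{C_1-1}\le1/\Gamma$. Corresponding kernel entries $p,q$ then satisfy $p\ge q^{C_1}$. For $q\le1-\frac1{2\Gamma}$ this follows from $p\ge q/\Gamma$. Otherwise $p\ge1-\Gamma(1-q)\ge e^{-2\Gamma(1-q)}\ge q^{2\Gamma}$.

Put $c_1=1/(2\Gamma C_1)$ and use induction on $t$. Let $i$ be a state with $\mathbb P(s_t=i)\ge1/2$, and let $i'$ be the other state. Then
$$\mathbb P(s_{t+1}=j)\ge c_1\big(\mathbb Q(s_t=i')\mathbb Q_t(j|i')\big)^{C_1}+\frac{\mathbb Q_t(j|i)}{2\Gamma}\ge c_1\mathbb Q(s_{t+1}=j)^{C_1},$$
because $z\mapsto c_1z^{C_1}$ is $\frac1{2\Gamma}$-Lipschitz on $[0,1]$. ∎

**Lemma 8 (Three states).** $B_3(n,\delta)\le Cn^{1-c}\ell$.

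*Proof.* Let $s$ be the target and $f_t(i)=\mathbb Q(s_n=s\mid s_t=i)$, defined for all states through the kernels. Then $\max_if_t(i)\ge\delta$ for every $t$.

Let $t_*$ be the last time with $\min_if_t(i)\ge\delta/4$, and choose $i_*$ with $\mathbb P(s_{t_*}=i_*)\ge1/3$. If there is no such time, take $t_*=0$ and the initial state. In both cases $f_{t_*}(i_*)\ge\delta/4$. After time $t_*$, no interval $[f/2,2f]$ contains all three values of $f_t$.

Let $k$ be a large integer, and set
$$\nu=C_1(2C_1+2),\qquad\eta=k^{-\nu},\qquad N=k^2/\eta.$$
Fix $t\ge t_*$, a state $i$ with $f=f_t(i)>0$, and $t<t'\le\min\{t+k,n\}$. Let $p,q$ be the laws at time $t'$ of the two chains started from $(t,i)$. Put $\rho_j=f_{t'}(j)/f$, so that $\sum_jq_j\rho_j=1$. We claim that
$$p_j\rho_j^N\ge k^{-C}\quad\text{for some }j.\tag{1}$$

*Case 1: some $j$ has $\rho_j>1+\eta$ and $q_j\rho_j\ge1/(12N)$.* Then $p_j\rho_j^N\ge\Gamma^{-k}(1+\eta)^{N-1}/(12N)\ge1$ for large $k$.

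*Case 2: there is no such $j$.* Then
$$\sum_jq_j(1-\rho_j)_+=\sum_jq_j(\rho_j-1)_+\le\eta\,q\{\rho\ge1\}+\frac1{4N}.\tag{2}$$
If $q\{\rho<1-1/N\}\ge1/2$, then (2) gives $q\{\rho\ge1\}\ge1/(4k^2)$. So in any event some $j$ has $\rho_j\ge1-1/N$ and $q_j\ge1/(12k^2)$.

By (2), $\mathbb E_q|\rho-1|\le3\eta$. By Doob's maximal inequality, the martingale $f_r(s_r)$, $t\le r\le t'$, leaves $[f/2,2f]$ with $\mathbb Q$-probability at most $6\eta$.

At each time in $(t,t']$, choose a state whose value lies outside this interval. In both chains, redirect all transitions into it to one fixed other state. The result is a $\Gamma$-pair of width 2, and each modified chain agrees with the original until its first redirection.

A redirection at a given time has probability at most $6\eta$ under the modified $\mathbb Q$. This event is itself a final state of a width-2 pair, obtained by letting the last step record only whether a redirection occurs. By Lemma 7 with the chains exchanged, its probability under the modified $\mathbb P$ is at most $(6\eta/c_1)^{1/C_1}$. Applying Lemma 7 to the state $j$ now gives
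$$p_j\ge c_1(q_j-6\eta)^{C_1}-k(6\eta/c_1)^{1/C_1}\ge ck^{-2C_1}.$$
Since $\rho_j^N\ge1/4$, claim (1) follows.

Apply (1) on consecutive blocks, starting from $(t_*,i_*)$. The chosen states have positive values of $f$, so the last one is $s$. The ratios $\rho$ telescope, and
$$\mathbb P(s_n=s)\ge\tfrac13\,k^{-C\lceil n/k\rceil}(\delta/4)^N .$$
Take $k=\lceil n^{1/(\nu+3)}\rceil$. Bounded $n$ is covered by $\mathbb P(s_n=s)\ge\Gamma^{-n}\delta$. ∎

For larger widths we pass to envelopes.

**Definition 9.** A *profile* of width $w$ is a function $m(\theta)=\min_{j\le w}(x_j+\theta y_j)$ on $\theta>0$, where $x_j,y_j\ge0$ and $x_j+y_j>0$. Let
$$\mathcal C_\Gamma m(\theta)=\frac{\Gamma m(\theta/\Gamma)+m(\Gamma\theta)}{\Gamma+1}.$$
This is the value at $\theta$ of the chord of $m$ over $[\theta/\Gamma,\Gamma\theta]$.

A *$\Gamma$-run* of length $n$ is a sequence of profiles $m_0,\dots,m_n$ with $m_{t+1}\ge\mathcal C_\Gamma m_t$. Write $\underline m=\min_tm_t$. The *area* of the run is
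$$\int_{\mathbb R}\log\frac{m_0(e^\lambda)}{\underline m(e^\lambda)}\,d\lambda .$$
Let $G_w(n,\Gamma)$ be the supremum of the area over runs of width $w$ and length at most $n$.

Positions, distances and lengths on the $\theta$-axis are measured in the coordinate $\lambda=\log\theta$. Concavity and slopes of profiles refer to $\theta$. A profile is concave and nondecreasing, with at most $w-1$ breakpoints. Two facts follow from the definition.

- **(F1)** If no breakpoint of $m_t$ is at distance less than $\log\Gamma$ from $\theta$, then $m_{t+1}(\theta)\ge m_t(\theta)$.
- **(F2)** The value $m_t(0+)$ and the slope of $m_t$ at infinity are nondecreasing in $t$.

**Lemma 10 (Pairs and runs).**

(i) A $\Gamma$-pair of width $w\ge2$ with target $s$ yields a $\Gamma$-run of the same width and length, with
$$m_0(\theta)=\min\{1,\theta\},\qquad m_n(\theta)\le1-\mathbb Q(s_n=s)+\theta\,\mathbb P(s_n=s).$$

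(ii) In a $\Gamma$-run of width $w$, let $(x_j,y_j)$ be the lines of $m_0$ and let $(x,y)$ be a line of $m_t$. Some $\Gamma$-pair of width $w$ and length $t$ has final laws $p,q$ with $x\ge\sum_jq_jx_j$ and $y\ge\sum_jp_jy_j$.

*Proof.* (i) Define $m_t$ by the lines $x=\mathbb Q(s_n\ne s\mid s_{n-t}=i)$ and $y=\mathbb P(s_n=s\mid s_{n-t}=i)$. These cannot both vanish, since the chains have the same null events. For corresponding kernel rows $p,q$, a line of $m_{t+1}$ equals
$$\sum_{j:q_j>0}q_j\Big(x_j+\theta\frac{p_j}{q_j}y_j\Big)\ge\sum_{j:q_j>0}q_j\,m_t\Big(\theta\frac{p_j}{q_j}\Big)\ge\mathcal C_\Gamma m_t(\theta).$$
The last step bounds $m_t$ below by its chord and uses $\sum_jp_j=1$.

(ii) It suffices to treat one step and compose. Let $\mathcal K$ be the convex hull of the points
$$\Big(\frac{\Gamma x_j+x_{j'}}{\Gamma+1},\ \frac{y_j+\Gamma y_{j'}}{\Gamma+1}\Big),\qquad j,j'\le w.$$
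Then $\mathcal C_\Gamma m_0(\theta)=\min_{(x',y')\in\mathcal K}(x'+\theta y')$. By separation, a line lying above this function for all $\theta>0$ has its coefficients in $\mathcal K+\mathbb R_+^2$. Every point of $\mathcal K$ equals $(\sum q_jx_j,\sum p_jy_j)$ for probability vectors with $p/\Gamma\le q\le\Gamma p$. ∎

**Lemma 11 (Range of a run).** Consider a $\Gamma$-run of width $w$ and length $n$. Let $\delta_n=1/(2nw)$ and $\beta\ge B_w(n,\delta_n)+\log(1/\delta_n)$. If $\theta$ is at distance at least $\beta$ from all breakpoints of $m_0$, then $\underline m(\theta)\ge(1-1/n)m_0(\theta)$.

*Proof.* Let $(x_0,y_0)$ be the line that agrees with $m_0$ on $[\theta e^{-\beta},\theta e^\beta]$, and put $v=m_0(\theta)$. Suppose that a line of some $m_t$ has $x+\theta y<(1-1/n)v$. Then $x_0-x$ or $\theta(y_0-y)$ exceeds $v/(2n)$.

In the first case, Lemma 10(ii) gives $j$ with $q_j(x_0-x_j)\ge\delta_nv$. Hence $q_j\ge\delta_n$ and $x_0-x_j\ge\delta_nv$. Line $j$ lies above $m_0$ at $\theta e^{-\beta}$, so $\theta y_j\ge e^\beta\delta_nv$. This gives the contradiction
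$$v>\theta y\ge p_j\theta y_j\ge e^{\beta-B_w(n,\delta_n)}\delta_nv\ge v.$$
In the second case, exchange the two chains and use the point $\theta e^\beta$. ∎

**Lemma 12 (Localization).** Let $m_0,\dots,m_T$ be a $\Gamma$-run, $I=[\theta_-,\theta_+]$ and $R\in\mathbb R$. Suppose that every $m_t$ exceeds $R$ on $I$, has at most $w-2$ breakpoints in $I$, and has none at distance less than $3\log\Gamma$ from an endpoint of $I$. Then
$$\int_I\log\frac{m_0-R}{\underline m-R}\,d\lambda\le G_{w-1}(T,\Gamma^3).$$

*Proof.* Set $\vartheta=(\theta-\theta_-)/(\theta_+-\theta)$ and $\widehat m_t(\vartheta)=(1+\vartheta)(m_t(\theta)-R)$. This transformation sends an affine function $l(\theta)$ to $l(\theta_-)+\vartheta\,l(\theta_+)$. It therefore preserves chords, and $\widehat m_t$ is a profile of width $w-1$. Moreover,
$$\frac{d\log\vartheta}{d\log\theta}=\frac\theta{\theta-\theta_-}+\frac\theta{\theta_+-\theta}$$
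is at least 1 on $I$ and at most 3 on $[2\theta_-,\theta_+/2]$.

Within distance $2\log\Gamma$ of an endpoint, (F1) gives $\widehat m_{t+1}\ge\widehat m_t\ge\mathcal C_{\Gamma^3}\widehat m_t$. Elsewhere, the image of $[\theta/\Gamma,\Gamma\theta]$ lies in $[\vartheta/\Gamma^3,\Gamma^3\vartheta]$. Enlarging the interval lowers the chord of a concave function, so again $\widehat m_{t+1}\ge\mathcal C_{\Gamma^3}\widehat m_t$. Thus $(\widehat m_t)$ is a $\Gamma^3$-run, and its area is at least the stated integral. ∎

The next lemma is the step that adds one logarithm per state.

**Lemma 13 (Removing one state).** Consider a $\Gamma$-run of width $w\ge2$ and length $n$. Let $1\le T\le n$ be an integer and $W=12wT\log\Gamma$. Let $J_1,\dots,J_r$ be compact $\lambda$-intervals with disjoint interiors, each of length at least $T$. Suppose that $R_j\in\mathbb R$ satisfies $\underline m(e^\lambda)>R_j$ for all $\lambda\ge\min J_j-2W$. Put $g_j=\log\frac{m_0-R_j}{\underline m-R_j}$. Then, with $C$ depending only on $\Gamma$ and $w$,
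$$\sum_j\int_{J_j}g_j\,d\lambda\le C\frac nT\,G_{w-1}(T,\Gamma^3)+CT\sum_j\Big(|J_j|+\max_{J_j}g_j\Big).$$

*Proof.* *Step 1: the swept region.* For a given $j$, write $R=R_j$ and
$$\psi_t(\lambda)=\lambda/2-\log\big(m_t(e^\lambda)-R\big).$$
For $\lambda\ge\min J_j-W$, the function $m_t-R$ is positive at $\theta/2$ and at $\theta/\Gamma$. By concavity, the $\lambda$-derivative of $\log(m_t-R)$ lies in $[0,2]$ there. By monotonicity, $m_{t+1}-R\ge(m_t-R)/(\Gamma+1)$ there. So on this half-line,
$$\psi_t\text{ is 2-Lipschitz},\qquad\psi_{t+1}\le\psi_t+\log(\Gamma+1).\tag{3}$$

Define
$$\mathcal R_j=\{(\lambda,z):\ \lambda\in J_j,\ \psi_0(\lambda)\le z<\max_t\psi_t(\lambda)-\log4\}.$$
Its area is at least $\int_{J_j}g_j-|J_j|\log4$. Its heights $z$ lie in an interval of length $2|J_j|+\max_{J_j}g_j$. A point of $\mathcal R_j$ is *swept* at the first time $\tau\ge1$ with $\psi_\tau(\lambda)>z$.

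*Step 2: blocks of time.* Split the run into at most $2n/T$ consecutive blocks $[t_0,t_1]$ with $t_1-t_0\le T$. For one block, let $U$ be the union of the open $3\log\Gamma$-neighborhoods of the breakpoints of $m_{t_0},\dots,m_{t_1}$. Its total length is at most $W$.

Outside $U$, (F1) gives $m_t\ge m_{t_0}$ throughout the block. By concavity, the same holds on any component of $U$ on which $m_{t_0}$ is affine. Hence every point swept at a time $\tau\in(t_0,t_1]$ has its position in one of at most $w-1$ components $I$. Each component meets at most $2+W/T\le C$ of the intervals $J_j$.

Call the point *crowded* if $I$ contains $w-1$ breakpoints of $m_t$ for some $t\in[t_0,\tau]$. These are then all the breakpoints of $m_t$.

Fix a block, a component $I$ and an index $j$. Apply Lemma 12 to the part of the block before $I$ first contains $w-1$ breakpoints. It shows that the corresponding uncrowded points have area at most $G_{w-1}(T,\Gamma^3)$. All uncrowded points together therefore have area at most $C(n/T)G_{w-1}(T,\Gamma^3)$.

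*Step 3: a crowded point is swept after distant points of the same height.* Let $(\lambda,z)\in\mathcal R_j$ be crowded, with $I$ and $t\le\tau$ as above. Let $\theta_\pm=e^{\lambda_\pm}$ be the endpoints of $I$. By (3), $\psi_t(\lambda_\pm)\ge z-CT$.

We claim that, for a large constant $C_2$, every $(\lambda',z)\in\mathcal R_j$ with $|\lambda'-\lambda|>C_2T$ is swept by time $t$. By the definition of $\mathcal R_j$, it suffices to prove one of the following:

(A) $\psi_t(\lambda')>z$;

(B) $\psi_{t'}(\lambda')\le\psi_t(\lambda')+\log4$ for all $t'\ge t$.

Put $\theta'=e^{\lambda'}$. On the whole side of $I$ that contains $\theta'$, we have $m_t(\theta)-R=x+\theta y$ for some $x\in\mathbb R$ and $y\ge0$.

Suppose that $\theta'$ lies to the right of $I$.

- If $x\le\theta'y$, then $m_t(\theta')-R\le2\theta'y$. By (F2), later profiles have slope at least $y$ everywhere. Thus $m_{t'}(\theta')-R\ge m_{t'}(\theta')-m_{t'}(\theta'/2)\ge\theta'y/2$, which gives (B).
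- If $x>\theta'y$, then $m_t(\theta')-R\le2x\le2(m_t(\theta_+)-R)$. Thus $\psi_t(\lambda')\ge\psi_t(\lambda_+)+(\lambda'-\lambda_+)/2-\log2$, which gives (A).

Suppose that $\theta'$ lies to the left of $I$. For large $C_2$ we have $\theta'\le\theta_-/2$.

- If $x\ge\theta'y$, then $m_t(\theta')-R\le2x$. By (F2), $m_{t'}-R\ge x$ for $t'\ge t$, which gives (B).
- If $x<\theta'y$, then $m_t(\theta')-R\le2\theta'y$, while $m_t(\theta_-)-R\ge(\theta_--\theta')y\ge\theta_-y/2$. Thus $\psi_t(\lambda')\ge\psi_t(\lambda_-)+(\lambda_--\lambda')/2-\log4$, which gives (A).

*Step 4: the crowded region is thin.* Take $C_2T\ge2W$. Suppose that two crowded points of $\mathcal R_j$ have equal heights and are more than $C_2T$ apart. Let $t\le\tau$ and $t'\le\tau'$ be their associated times. Step 3, applied to both, gives
$$\tau'\le t\le\tau\le t'\le\tau'.$$
So $t=t'$, and the two components share a breakpoint. The points are then within distance $2W$, a contradiction.

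Every horizontal section of the crowded part of $\mathcal R_j$ thus has length at most $C_2T$. Its area is at most $C_2T(2|J_j|+\max_{J_j}g_j)$. Adding the bound from Step 2 proves the lemma. ∎

### A.3 Proof of Theorem 4

Parts (b) and (c) follow from Lemmas 7 and 8. For (a) and (d), take a pair with $\mathbb Q(s_n=s)\ge\delta$ and its run from Lemma 10(i). Put
$$L=\log\frac{\delta}{2\,\mathbb P(s_n=s)},\qquad F(\lambda)=1-\underline m(e^\lambda).$$
The function $F$ is nonincreasing, and $\delta/2\le F(\lambda)\le1$ for $\lambda\le L$. It suffices to bound $L$.

**Part (a).** The first bound follows from $\mathbb P(s_n=s)\ge\Gamma^{-n}\delta$. For the second, let $N=\lfloor L/\log\Gamma\rfloor$, which we may assume is positive. Write $F_i=F(i\log\Gamma)$. For $1\le i\le N$, consider the gap
$$d_t=F_{i-1}-1+\min_{t'\le t}m_{t'}(\Gamma^i).$$
It decreases from $d_0=F_{i-1}$ to $d_n=F_{i-1}-F_i$.

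By (F1), the gap changes at step $t$ only if $m_t$ has a breakpoint in $(\Gamma^{i-1},\Gamma^{i+1})$. At each step this happens for at most $2w$ indices $i$. Also $m_t(\Gamma^{i-1})\ge1-F_{i-1}$ and $m_t(\Gamma^{i+1})\ge m_t(\Gamma^i)$, so $d_{t+1}\ge d_t/(\Gamma+1)$. With $r_i=1-F_i/F_{i-1}$, we obtain
$$\sum_{i=1}^N\log\frac1{r_i}\le2wn\log(\Gamma+1),\qquad\sum_{i=1}^Nr_i\le\log\frac{F_0}{F_N}\le\ell .$$
Jensen's inequality gives $N\log(N/\ell)\le2wn\log(\Gamma+1)$. Hence $N\le n^{3/4}\ell$ or $N\le Cwn/\log n$.

**Part (d).** We first bound the area of an arbitrary run of width $w\ge2$ and length $n\ge2$. Shorter runs can be padded by repeating the last profile. Let
$$\beta=\max\{T,\ B_w(n,\delta_n)+\log(1/\delta_n)\},$$
and let the $J_j$ be the components of the closed $\beta$-neighborhood of the breakpoints of $m_0$.

Beyond distance $n\log\Gamma$ from these breakpoints, $m_t\ge\mathcal C_\Gamma^tm_0=m_0$. Lemma 11 therefore bounds the area outside the $J_j$ by a constant. The function $\log(m_0/\underline m)$ is 1-Lipschitz in $\lambda$ and at most $\log2$ at the endpoints of $J_j$. So it is at most $|J_j|+1$ on $J_j$. Lemma 13 with $R_j=0$ gives
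$$G_w(n,\Gamma)\le C\frac nT\,G_{w-1}(T,\Gamma^3)+CT\beta.\tag{4}$$

We apply (4) for all $\Gamma$ simultaneously, starting from $G_1=0$.

- For $w=2$, part (b) and $T=1$ give $G_2(n,\Gamma)\le C\log n$.
- For $w=3$, part (c), with $T$ a small power of $n$, gives $G_3(n,\Gamma)\le Cn^{1-c}$.
- For $w\ge4$, take $T=\lceil\sqrt{\log n}\rceil$. Part (a) gives $T\beta\le Cn/\sqrt{\log n}$.

By induction, for $w\ge3$ and large $n$, with $\log^{(0)}n=n$,
$$G_w(n,\Gamma)\le\frac{Cn}{(\log^{(w-3)}n)^c}.\tag{5}$$

Now return to the run of the given pair. Set $D=\sqrt n$, $\rho=n^{-1/4}$ and $T=\lceil\sqrt{\log n}\rceil$, and write $\Phi_j=F(jD)$. Call an integer $1\le j\le L/D$ *good* if $\Phi_j\ge(1-\rho)\Phi_{j-2}$. Since $\sum_j\log(\Phi_{j-2}/\Phi_j)\le2\ell$, at most $2\ell/\rho$ of these integers are not good.

For each good $j$, put
$$J_j=[(j-1)D,\,jD],\qquad R_j=1-(1+\rho)\Phi_{j-2}.$$
We have $\underline m-R_j\ge\rho\Phi_{j-2}>0$ for $\lambda\ge(j-2)D$. Since $D\ge2W$ for large $n$, Lemma 13 applies. On $J_j$ we also have $m_0=1$ and $\underline m-R_j\le2\rho\Phi_{j-2}$. Therefore $|g_j-\frac14\log n|\le\log2$ on $J_j$.

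If there are $r$ good indices, Lemma 13 gives
$$\tfrac15\,rD\log n\le C\frac nT\,G_{w-1}(T,\Gamma^3)+CTrD .$$
The last term is absorbed because $T=o(\log n)$. By (5),
$$rD\le\frac{Cn}{\log n\,(\log^{(w-4)}T)^c}\le\frac{Cn}{\log n\,(\log^{(w-3)}n)^{c/2}}.$$
Finally, $L\le(r+2\ell/\rho+1)D\le rD+Cn^{3/4}\ell$. ∎

## B Proofs for Section 4

### B.1 Lemmas for Theorem 5

Fix $0<p<q<1$. A *test* of width $w$ is an automaton with $w$ states and time-dependent transitions. It reads one coin toss per step and ends in the state *accept* or *reject*. The tosses are independent, with heads probability $p$ under $\mathbb P$ and $q$ under $\mathbb Q$.

The test has *exponents* $(e_Q,e_P)$ if $\mathbb Q(\text{reject})\le e^{-e_Q}$ and $\mathbb P(\text{accept})\le e^{-e_P}$. Its *efficiency* is $e_Qe_P$ divided by its length.

Running $r$ copies in sequence, with one extra absorbing state, computes their AND or their OR. The AND has exponents $(e_Q-\log r,\ re_P)$, and the OR has exponents $(re_Q,\ e_P-\log r)$.

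**Lemma 14.** For large $n$, there is a test of width $S$ and length $n$ with $e_Q\ge1$ and
$$e_P\ge\begin{cases}n^c,&S=3,\\ n\big/\big(\log n\,(\log^{(S-3)}n)^C\big),&S\ge4\text{ fixed},\\ cn\min\{1,S/\log n\},&S\ge2\log^*n+C.\end{cases}$$

*Proof.* A shorter test can be padded with idle steps. We use two kinds of seed.

*Run tests.* For $z\ge2$, let $k$ be the least integer with $2z(p/q)^k\le e^{-2}$. Accept if one of $\lceil zq^{-k}\rceil$ blocks of $k$ tosses is all heads. This test has width 3, exponents $(z,2)$ and length at most $z^C$. Exchanging heads with tails, $\mathbb P$ with $\mathbb Q$, and accept with reject gives exponents $(2,z)$. The latter test proves the case $S=3$.

*Counting tests.* Accept if more than $k(p+q)/2$ of $k\ge2$ tosses are heads. The width and length are $k$. By Hoeffding's inequality, both exponents can be taken to be $c_0k$, where $c_0=(q-p)^2/2$.

*Amplification.* Suppose that we have tests with exponents $(z,z')$ and $(z',z)$, where
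$$2\le z'\le z,\qquad10^3\le z\le4\log n,$$
and both have efficiency at least $E\ge(\log n)^{-C}$. While $z<2\log n$, combine
$$r=\min\{\lfloor e^{\sqrt z}\rfloor,\ \lceil2\log n/z'\rceil\}$$
copies of each test by the operation that multiplies $z'$. This replaces $(z,z')$ by $(rz',\,z-\sqrt z)$ and adds one state. The new value of $z$ lies between $\min\{e^{\sqrt z},2\log n\}$ and $4\log n$.

Each round multiplies the efficiency by $1-z^{-1/2}$. Since $z$ at least quadruples between successive rounds, the efficiency stays above $E/2$. If $z\ge v^3$ with $v\ge10$, then $e^{\sqrt z}\ge(e^v)^3$. The process therefore stops within $\log^*n$ rounds, and within $j$ rounds if initially $z\ge(\log^{(j+1)}n)^3$.

When it stops, take the test with $e_Q=z\in[2\log n,4\log n]$. Its length $n_0\le2zz'/E$ is polylogarithmic in $n$. The AND of $\lfloor n/n_0\rfloor$ copies uses one more state and has
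$$e_Q\ge\log n,\qquad e_P\ge\frac{nz'}{2n_0}\ge\frac{En}{16\log n}.$$

*Choice of seed.* For $S=4$, use run tests with $z=2\log n$, which need no rounds. For fixed $S\ge5$, use run tests with $z=(\log^{(S-3)}n)^3$, which need at most $S-4$ rounds. In both cases $E\ge z^{-C}$, and the final width is at most $S$.

For $S\ge2\log^*n+C$, use the counting test with $k=\min\{\lfloor S/2\rfloor,\lfloor\log n\rfloor\}$. A large $C$ ensures $c_0k\ge10^3$. Here $E=c_0^2k$, and the final width is at most $k+\log^*n+1\le S$. ∎

### B.2 Proof of Theorem 5

Choose $\zeta\in(0,1)$ with $u'(+\infty)<1-\zeta$ and $1+\zeta<u'(-\infty)$. Then
$$\kappa=\max_{z\in\{1-\zeta,\,1,\,1+\zeta\}}\ \sup_t\{u(t)-zt\}$$
is finite. Take the test of Lemma 14 with $p=1/2$, $q=(1+\zeta)/2$ and $n=\lfloor H/(32(1+\kappa))\rfloor$.

For each $a^*\in\{1,2\}$, define an MDP as follows.

- Steps $1,\dots,n$ run the test under $\mathbb P$, regardless of the actions.
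- At step $n+1$, the state *reject* moves to a good absorbing state. The state *accept* moves there under action $a^*$, and to a bad absorbing state under the other action.
- The good state pays 1 at each of the remaining $\Delta=H-n-1$ steps. All other rewards are zero.

State labels are reused across steps, so $S$ states suffice. The behavior policy is uniform at step $n+1$ and plays action 1 otherwise. The optimal policy that plays $a^*$ at step $n+1$ and action 1 otherwise has value $\Delta$, and its occupancy ratios are at most 2.

Suppose that $\pi$ takes the wrong action at *accept* with probability at least $1/2$. Then $V_{n+1}^\pi(\text{accept})\le\Delta/2$. In each of the first $n$ steps, the ratio $Z$ of the two kernels takes values in $\{1-\zeta,1,1+\zeta\}$. The inequality $u(t)\le Zt+\kappa$ gives $\mathrm{OCE}_{\mathbb P_h}(V)\le\mathbb E_{\mathbb Q_h}V+\kappa$. We iterate this and use $\mathbb Q(\text{accept})\ge1/2$. For $H\ge32$,
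$$V_1^*(s_1)-V_1^\pi(s_1)\ge\frac\Delta4-\kappa n\ge\frac{15H}{64}-\frac H{32}>\frac H5 .$$

If $K\le e^{e_P}/10$, then with probability at least $0.9$ no trajectory is accepted. On this event the data have the same law in both MDPs. Every output policy gives probability at least $1/2$ to the wrong action in one of them. Hence, in one of the two MDPs, the algorithm fails with probability at least $0.45>1/3$. Thus $K^*>e^{e_P}/10$, and Lemma 14 gives the three bounds. ∎

**Remark 15.** Suppose that $u$ is bounded above and $u'(-\infty)>1$. The ratio $Z=0$ then also has a finite cost, namely $\sup u$. Take $p=1/(1+\zeta)$, $q=1$, and the two-state test that accepts only if all tosses are heads. The same proof gives $\log K^*(2,H,H/5)\ge cH$. This is the mechanism of the chain instance of Du et al. (2022).
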